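# Recovering a Linear System from the Zero Dynamics of Its Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero dynamics of a continuous-time linear system do not depend on its poles. We show that the zero dynamics of its Zero-order Hold discretizations usually determine them. We consider minimal, strictly proper single-input single-output systems and exact data. First, the sampled zero dynamics on any bounded infinite set of sampling times determine the transfer function up to its gain, apart from six explicit types of systems of order at most four. Second, among systems of order at most $n\ge2$ and relative degree at least $r$, almost every system of order $n$ and relative degree $r$ is determined up to gain by $\lfloor (2n-r)/(n-1)\rfloor+1$ sampling times with algebraically independent ratios. No smaller set of sampling times has this property. This number is two for $r\ge3$ and three for $r\le2$, except that it is four for $(n,r)=(2,1)$. We apply the result to data whose output is identically zero.

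## 1. Introduction

Several control strategies require no model of the plant, only its relative degree and the stability of its zero dynamics. Schaa and Berger [8] study when these properties can be inferred from data, using the informativity framework of [10]. In discrete time they compute the zero dynamics directly from the data. For a continuous-time plant they first identify three sampling discretizations completely, and they ask whether less information would do.

This raises an inverse problem: *what do the zero dynamics of the discretizations, taken alone, reveal about the plant?*

The corresponding direct problem is classical. Åström, Hagander and Sternby [1] showed that, as the sampling time $h$ tends to zero, some sampled zeros behave like $e^{\gamma h}$, where $\gamma$ is a zero of the plant. The others tend to limits that depend only on the relative degree, see also [12]. Hence fast sampling reveals the zeros and the relative degree. Hagiwara [6] and Błachuta [3] computed correction terms, in which the poles appear. Recovering a plant from a complete sampled model is also well studied, the obstacle being aliasing, see e.g. [13]. We are not aware of an earlier uniqueness theorem that uses only the sampled zeros.

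We show that the sampled zero dynamics typically determine the entire plant up to its gain. All results concern strictly proper single-input single-output plants and noise-free information.

- Theorem 4 lists all pairs of plants whose sampled zero dynamics agree on a bounded infinite set of sampling times. There are none of order at least five, and none of relative degree at least three.
- Theorem 10 gives the exact number of sampling times needed for almost every plant of known order $n\ge2$ and known relative degree $r$. If their ratios are algebraically independent, three suffice for $n\geq3$, and two suffice for $r\ge3$.
- Corollary 11 shows that almost any $4n-1$ sampling times determine the relative degree and the zeros of *every* plant of order at most $n$.

Theorem 4 rests on the scarcity of product identities between Eisenstein's trigonometric series. Theorem 10 uses Ax's theorem [2] to exclude all aliased solutions, with no bound on the poles.

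Section 2 collects preliminaries. Sections 3 and 4 treat infinitely and finitely many sampling times, respectively. Section 5 gives the application to data, and Section 6 lists open points.

**Notation.** We write $\mathrm i$ for the imaginary unit, $\sigma$ for the shift $(\sigma u)(t)=u(t+1)$ on sequences indexed by $\mathbb N_0$, and $\hat f$ for the Laplace transform of $f$. For tuples $x$ and $w$ we put $x^w=\prod_i x_i^{w_i}$. The transcendence degree of a field extension is denoted by $\operatorname{trdeg}$.

## 2. Preliminaries: Sampled zero dynamics

### 2.1. Plants and discretizations

Scaling the output does not change any zero dynamics, so we normalize the gain.

**Definition 1.** A *plant* of order $n$ and relative degree $r\in\{1,\dots,n\}$ is a transfer function $G=b/a$, where $a,b$ are real, monic, coprime polynomials of degrees $n$ and $n-r$. "Almost every plant" refers to Lebesgue measure on the $2n-r$ coefficients.

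The zero dynamics of $G$ are stable if, and only if, $b$ is Hurwitz. We denote the poles by $\lambda_1,\dots,\lambda_n$ and put $\lambda_0=0$. The step response $f$ is the entire function with $\hat f(s)=G(s)/s$, and it satisfies $f(0)=0$.

Let $(A,B,C)$ be a minimal realization of $G$. The discretization with sampling time $h>0$ is $(A_h,B_h,C)$, where $A_h=e^{Ah}$ and $B_h=\int_0^he^{At}B\,dt$. As in [8], its zero dynamics are
$$\mathcal Z_h(G)=\{u:\mathbb N_0\to\mathbb R \ :\ (u,0)\text{ is an input-output trajectory of }(A_h,B_h,C)\}.$$
Put $N_h(z)=C\operatorname{adj}(zI-A_h)B_h$. We call $h$ *regular* for $G$ if $f(h)\neq0$ and $(A_h,C)$ is observable.

**Lemma 1.** *Let $G$ be a plant of order $n$.*

*(i) The coefficient of $z^{n-1}$ in $N_h$ is $f(h)$, and*
$$\sum_{j\ge1}f(jh)z^{-j}=\frac{zN_h(z)}{\prod_{i=0}^n(z-e^{\lambda_ih})}.\tag{2.1}$$
*If $f(h)\ne0$, the product of the roots of $N_h$ is*
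$$\zeta_f(h)=-e^{(\lambda_1+\dots+\lambda_n)h}f(-h)/f(h).\tag{2.2}$$

*(ii) If $h$ is regular, then $\mathcal Z_h(G)=\ker N_h(\sigma)$, which has dimension $n-1$. Otherwise the dimension of $\mathcal Z_h(G)$ is less than $n-1$ or infinite. Each bounded set contains only finitely many non-regular $h$.*

*Proof.* The impulse response of the discretization is $f(jh)-f((j-1)h)$ for $j\geq1$. This gives (2.1) and the leading coefficient. At $z=0$, the rational function (2.1) has the expansion
$$-\sum_{j\ge0}f(-jh)z^j.\tag{2.3}$$
Indeed, this rule holds for $e^{\lambda t}$, and it extends to $t^me^{\lambda t}$ by differentiation in $\lambda$. Comparing coefficients of $z$ yields (2.2).

After removal of the unobservable part, the behavior is described by $D'(\sigma)y=N'(\sigma)u$. Here $\deg D'\le n$ is the observable dimension and $N'/D'$ is the transfer function. Thus $\mathcal Z_h(G)=\ker N'(\sigma)$. We have $\deg N'=n-1$ exactly if $h$ is regular, and then $N'=N_h$. Finally, $f(h)$ and the observability determinant are entire in $h$ and nonzero for small $h>0$. ∎

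In particular, at a time that is regular for two plants, their zero dynamics agree if, and only if, their polynomials $N_h$ are proportional.

### 2.2. Two expansions

Put $\rho=r+1$ and write $\hat f(s)=\sum_{j\ge0}m_js^{-\rho-j}$ for large $|s|$, so that $m_0=1$. Poisson summation gives the classical aliasing formula
$$\Phi_f(s,h):=h\sum_{j\ge1}f(jh)e^{-sjh}=\sum_{l\in\mathbb Z}\hat f(s+2\pi\mathrm il/h),\tag{2.4}$$
which extends meromorphically in $s$. We use Eisenstein's series [11, Ch. II]
$$E_1(\xi)=\tfrac12\coth\tfrac\xi2,\qquad E_p(\xi)=\sum_{l\in\mathbb Z}(\xi+2\pi\mathrm il)^{-p}\quad(p\ge2).$$
For $\operatorname{Re}\xi>0$ we have $(p-1)!\,E_p(\xi)=\sum_{m\ge1}m^{p-1}e^{-m\xi}$, with an additional constant $\frac12$ if $p=1$.

Inserting the series of $\hat f$ into (2.4) gives, for fixed $\xi\notin2\pi\mathrm i\mathbb Z$ and small $h$,
$$\Phi_f(\xi/h,h)=h^\rho\sum_{j\ge0}m_jE_{\rho+j}(\xi)h^j.\tag{2.5}$$
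Inserting it only into the terms with $l\ne0$ gives, for fixed $s$ and small $h$, the convergent Euler–Maclaurin expansion $\Phi_f=\hat f+\varepsilon_f$, where
$$\varepsilon_f(s,h)=-\sum_{j\ge1}\frac{\mathsf B_{2j}h^{2j}}{(2j)!}\,\frac{d^{2j-1}}{dt^{2j-1}}\big(e^{-st}f(t)\big)\Big|_{t=0}\tag{2.6}$$
and $\mathsf B_{2j}$ are the Bernoulli numbers.

## 3. Infinitely many sampling times

### 3.1. Auxiliary results

The first lemma limits the relative degree of any exception. It parallels the classification of product identities between modular eigenforms [4].

**Lemma 2.** *Let $\rho\ge2$ and $j\ge1$. If $E_{\rho+j}/E_\rho-E_j$ is constant, then either $\rho=2$, or $\rho=3$ and $j\ge2$.*

*Proof.* Let $\rho'$ be the even number in $\{\rho,\rho+1\}$. Then $\xi^\rho E_\rho(\xi)=1+\gamma\xi^{\rho'}+\dots$ with $\gamma\ne0$. If $j>\rho'$, the function in the statement has a pole of order $j-\rho'$ at $0$. Hence $j\le\rho'$.

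Put $e_p=\sum_{m\ge1}m^{p-1}X^m$. The assumption says that $e_{\rho+j}=e_\rho(1+\kappa e_j)$ for some constant $\kappa$. The coefficient of $X^2$ gives $\kappa=2^{\rho-1}(2^j-1)$. The coefficient of $X^3$ then gives
$$3^{\rho-1}(3^j-1)=2^{\rho-1}(2^j-1)(2^{\rho-1}+2^{j-1}).$$
The 2-adic valuation $v_2$ of the left side is $1$ for odd $j$ and $2+v_2(j)$ for even $j$, so it is at most $j+1$. That of the right side is at least $\rho-2+\min\{\rho,j\}$. If $j\le\rho$, we obtain $\rho\le3$. If $j=\rho+1$, then $\rho$ is odd and $\rho\le4$. Finally, $(\rho,j)=(3,1)$ would give $18=20$. ∎

The next lemma treats one case of low order separately.

**Lemma 3.** *Let $f,g$ be step responses of plants. Suppose that $\hat f$ and $\hat g$, in lowest terms, have numerators of degree one and denominators of degree three. If $\zeta_f=\zeta_g$ as meromorphic functions, then $f=g$.*

*Proof.* We have $f'(0)=g'(0)=1$, so it suffices to show proportionality. Let $h\to\infty$ along a complex ray on which $\operatorname{Re}(\omega h)\ne0$ for every nonzero integer combination $\omega$ of the poles of $\hat f$ and $\hat g$. Up to a factor, $f$ has one of three forms.

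(a) $f=e^{\alpha t}(t+\beta t^2)$ with $\beta\ne0$. Then $\zeta_f=e^{\alpha h}(1-\beta h)/(1+\beta h)$.

(b) $f=(1+\beta t)e^{\alpha t}-e^{\alpha't}$ with $\beta\ne0$ and $\alpha\ne\alpha'$. With $w=e^{(\alpha'-\alpha)h}$,
$$\zeta_f=e^{\alpha h}\,\frac{(1-\beta h)w-1}{w-1-\beta h}.$$

(c) $f=\sum_{i=1}^3c_ie^{\alpha_it}$ with all $c_i\ne0$ and $\sum c_i=0$. Order the exponents so that $v=e^{(\alpha_1-\alpha_2)h}$ and $w=e^{(\alpha_2-\alpha_3)h}$ tend to zero. Then
$$\zeta_f=-e^{\alpha_2h}\,\frac{c_1+c_2v+c_3vw}{c_3+c_2w+c_1vw}.$$

In each case $\zeta_f$ is, up to an exponentially small relative error, a uniquely determined product of an exponential and a rational function. The rational function is $(1-\beta h)/(1+\beta h)$ in (a), $1-\beta h$ or $(1+\beta h)^{-1}$ in (b), and $-c_1/c_3$ in (c). So $f$ and $g$ have the same form, and (a) is settled. In (b), $\alpha$ and $\beta$ are determined, and so is $w$, because $\zeta_f$ is a nonconstant Möbius function of $w$.

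In (c), we may scale $g$ so that it has the same $\alpha_2,c_1,c_2,c_3$ as $f$. Let $v',w'$ be its two exponentials. For large $h$ the fraction is a nonconstant Möbius function of each of $v,w$. Hence $v=v'$ if, and only if, $w=w'$, and in that case we are done. Otherwise, taking logarithms gives
$$\frac{v-v'}{c_1}-\frac{w-w'}{c_3}=O\big(\max\{|v|,|v'|,|w|,|w'|\}^2\big).$$
The dominant exponential must cancel, so it occurs once in $\{v,v'\}$ and once in $\{w,w'\}$. If both occurrences belong to the same function, then $c_1=c_3$ and its exponents are in arithmetic progression. Its derivative at $0$ then vanishes. If they belong to different functions, then $c_1=-c_3$, so $c_2=0$. Both conclusions are impossible. ∎

### 3.2. Classification of the exceptions

**Definition 2.** Fix $\nu\in\mathbb R$, put $w=s-\nu$, and fix a row of the following table. The plants in that row, for all real $p,q$ that make the displayed fraction coprime, form an *exceptional family*.

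| | $G(s)$ | roots of $N_h$ |
|---|---|---|
| 1 | $1/(s+p)$ | none |
| 2 | $s/(s^2+ps+q)$ | $1$ |
| 3 | $1/(s^2+p)$ | $-1$ |
| 4 | $s/\big(w(w^2+p)\big)$ | $1,\ -e^{\nu h}$ |
| 5 | $w/\big((w-\nu)(w^2+p)\big)$ | $\pm e^{\nu h}$ |
| 6 | $sw/(w^4+pw^2+q)$ | $1,\ \pm e^{\nu h}$ |

The first three rows are familiar from tables of discretizations. The last column is verified in Step 6 below.

**Theorem 4.** *For plants $G\ne\tilde G$ of any orders, the following are equivalent.*

*(i) $\mathcal Z_h(G)=\mathcal Z_h(\tilde G)$ for all $h$ in some bounded infinite set.*

*(ii) $\mathcal Z_h(G)=\mathcal Z_h(\tilde G)$ for all $h$ that are regular for both plants.*

*(iii) $G$ and $\tilde G$ belong to the same exceptional family.*

*Proof.* By Lemma 1, (ii) implies (i). Steps 1 to 5 show that (i) implies (iii), and Step 6 shows that (iii) implies (ii). Objects belonging to $\tilde G$ carry a tilde, except for its poles $\mu_i$ and its step response $g$.

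**Step 1:** *The numerators agree.* By Lemma 1, both plants have the same order $n$, and $g(h)N_h=f(h)\tilde N_h$ on a bounded infinite set. Both sides are entire in $h$, so this holds for all $h$. In particular $\zeta_f=\zeta_g$. By (2.1),
$$\Phi_f(s,h)\prod_{i=0}^n\frac2h\sinh\frac{(s-\lambda_i)h}2=h^{-n}e^{-(\lambda_1+\dots+\lambda_n)h/2}e^{(1-n)sh/2}N_h(e^{sh}).$$
Hence the left sides for $G$ and $\tilde G$ differ by a factor $\kappa(h)$ that does not depend on $s$. By (2.6) they are holomorphic at $h=0$, with values $b(s)$ and $\tilde b(s)$. Since these polynomials are monic, $b=\tilde b$ and $\kappa(0)=1$. Thus the relative degrees agree, and
$$\Phi_f(s,h)\prod_{i=1}^n\sinh\frac{(s-\lambda_i)h}2=\kappa(h)\,\Phi_g(s,h)\prod_{i=1}^n\sinh\frac{(s-\mu_i)h}2.\tag{3.1}$$

**Step 2:** *The relative degree is at most two.* Let $j\ge1$ be minimal with $m_j\ne\tilde m_j$, and put $d_l=\sum_i(\lambda_i^l-\mu_i^l)$. From
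$$\log(\hat f/\hat g)=\log(\tilde a/a)=\sum_{l\ge1}\frac{d_l}{l\,s^{l}}$$
we get $d_l=0$ for $l<j$ and $d_j=j(m_j-\tilde m_j)$. Substitute $s=\xi/h$ in (3.1) and take logarithms, using (2.5) and
$$\log\frac{\sinh((\xi-\lambda h)/2)}{\sinh(\xi/2)}=-\sum_{l\ge1}\frac{(\lambda h)^l}{l}E_l(\xi).$$
The coefficient of $h^j$ in $\log\kappa(h)$ equals
$$(m_j-\tilde m_j)\big(E_{\rho+j}(\xi)/E_\rho(\xi)-E_j(\xi)\big).$$
It does not depend on $\xi$. By Lemma 2, either $r=1$, or $r=2$ and $m_1=\tilde m_1$.

For these two cases put $v=1/\hat f$ and $\tilde v=1/\hat g$. Dividing (3.1) by $(h/2)^na\hat f=(h/2)^n\tilde a\hat g$ and taking logarithms shows that
$$\text{every Taylor coefficient in $h$ of }\ \log(1+v\varepsilon_f)-\log(1+\tilde v\varepsilon_g)\ \text{ is a polynomial in }s.\tag{3.2}$$
Below, $\equiv$ denotes equality modulo polynomials in $s$.

**Step 3:** *The case $r=1$.* Write $v=s^2+\alpha s+\beta+R$ with $R$ strictly proper. By (2.6),
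$$\varepsilon_f=-\frac{h^2}{12}+\frac{3s^2+3\alpha s+\alpha^2-\beta}{720}h^4+O(h^6).$$
The coefficient of $h^2$ in (3.2) gives $R=\tilde R$. The coefficient of $h^4$ in $720\log(1+v\varepsilon_f)$ is congruent to $(-2s^2-2\alpha s+\alpha^2-6\beta)R-\frac52R^2$. Therefore
$$\big(-2(\alpha-\tilde\alpha)s+(\alpha^2-6\beta)-(\tilde\alpha^2-6\tilde\beta)\big)R\equiv0.$$
The first factor is nonzero because $v\ne\tilde v$. So the denominator of $R$, which is the reduced numerator of both $\hat f$ and $\hat g$, has degree at most one. Lemma 3 excludes degree one. Hence $\hat f$ and $\hat g$ both have the form $1/(s^2+ps+q)$.

**Step 4:** *The case $r=2$.* Since $m_1=\tilde m_1$, the sums of the poles agree, and (2.2) gives
$$f(-h)/f(h)=g(-h)/g(h).\tag{3.3}$$
Multiplying $f$ and $g$ by $e^{-\nu t}$ preserves (3.2) and (3.3). We do this with $\nu=m_1/3$, so that
$$v=s^3+ps+\chi+R,\qquad R=q/s+R_2/s^2+\cdots,$$
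and similarly for $\tilde v$. Now $m_1=0$, $m_2=-p$, $m_3=-\chi$, $m_4=p^2-q$ and $m_5=2p\chi-R_2$. By (2.6),
$$\varepsilon_f=-\frac{s}{240}h^4+\frac{10s^3-5ps+\chi}{30240}h^6+\frac{T}{1209600}h^8+O(h^{10}),$$
where $T=-21s^5+35ps^3-21\chi s^2-7m_4s+m_5$.

Put $\alpha=p-\tilde p$ and $\delta=q-\tilde q$. The coefficient of $h^4$ in (3.2) gives $R-\tilde R=\delta/s$, so $R_2=\tilde R_2$. By (3.3), the quotient of the odd part by the even part is the same for $f$ and $g$. For $f$ it equals
$$-\frac{\chi}{60}h^3-\frac{3p\chi+2R_2}{5040}h^5+O(h^7).$$
Hence $\chi=\tilde\chi$ and $\alpha\chi=0$. The coefficient of $h^6$ in (3.2) now gives
$$5\alpha sR\equiv\chi\delta/s.$$

If $\alpha\ne0$, then $\chi=0$ and $sR\equiv0$.

If $\alpha=0$, then $\delta\ne0$ because $v\neq\tilde v$, and again $\chi=0$. In this case $v-\tilde v=\delta/s$ and $T-\tilde T=7\delta s$. The coefficient of $h^8$ in (3.2) gives
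$$0\equiv vT-\tilde v\tilde T-\tfrac{21}2s^2(v^2-\tilde v^2)\equiv-\delta\,(R_2/s+14sR).$$
The coefficient of $1/s$ at infinity yields $R_2=0$, and so $sR\equiv0$.

In both cases $v=s^3+ps+q/s$, and similarly for $\tilde v$. Undo the shift and recall that the numerators agree. With $w=s-\nu$, either $\hat f$ and $\hat g$ both have the form $1/(w(w^2+p))$, or both have the form $w/(w^4+pw^2+q)$ with $q\ne0$.

**Step 5:** *Return to the plants.* If $b(0)=0$, the three forms found in Steps 3 and 4 give rows 2, 4 and 6. If $b(0)\ne0$, the denominators of $\hat f$ and $\hat g$ vanish at $s=0$. The first form then gives row 1. For the second, $\nu(\nu^2+p)=0$ holds for two different values of $p$, so $\nu=0$, which gives row 3. For the third, both denominators are divisible by $w^2-\nu^2=s(w-\nu)$, which gives row 5.

**Step 6:** *The converse.* By analyticity and Lemma 1, it suffices to verify the last column of the table for small $h>0$. In rows 2, 4 and 6, the left side of (2.1) has no pole at $z=1$, so $N_h(1)=0$.

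In rows 3 to 6 we have $f(t)=e^{\nu t}f_0(t)$ with $f_0$ even. By (2.3), the function $F(z)=\sum_{j\ge1}f_0(jh)z^{-j}$ satisfies $F(1/z)=-F(z)$. It has no pole at $-1$, so it vanishes there. In rows 5 and 6 the same holds at $1$. Since $zN_h(z)=F(ze^{-\nu h})\prod_{i=0}^n(z-e^{\lambda_ih})$, this accounts for all $n-1$ roots, with multiplicity. ∎

**Example 1.** For $p\ne0$, the plants
$$\frac{s+1}{(s+2)\big((s+1)^2+p\big)}$$
all have the sampled zeros $\pm e^{-h}$, although they are stable for $p>-1$ and unstable for $p<-1$. In contrast, the plants $1/a(s)$ with $\deg a\ge3$ all have trivial zero dynamics in continuous time, yet their sampled zero dynamics determine $a$.

## 4. Finitely many sampling times

Fix $n\ge2$ and sampling times $h_1,\dots,h_k$. We call these times *independent* if $h_2/h_1,\dots,h_k/h_1$ are algebraically independent over $\mathbb Q$. Almost every tuple is independent, and $(1,\pi)$ is an example.

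We now allow complex coefficients in $a$ and $b$. Let $\Theta_r\subseteq\mathbb C^{2n-r}$ be the set of coprime pairs $(a,b)$ for which all $h_j$ are regular. It is the complement of the zero set of a nonzero entire function, so it is open, dense and connected. Let
$$Z:\Theta_r\to\mathbb C^{k(n-1)}$$
list the coefficients of the monic polynomials $P_j=N_{h_j}/f(h_j)$. By Lemma 1, this holomorphic map encodes the $k$ sampled zero dynamics.

### 4.1. Auxiliary results

Suppose that the poles are simple and nonzero and that $b(0)\ne0$. Then $f$ is proportional to $\sum_{i=0}^nc_ie^{\lambda_it}$, where $c_0=1$, $\sum_i c_i=0$ and all $c_i\ne0$. Put $x_i^{(j)}=e^{\lambda_ih_j}$. For a tuple $x=(x_1,\dots,x_n)$ we always set $x_0=1$, and we define
$$L(c,x)=\sum_{i=0}^nc_ix_i,\qquad Q(c,x)=\sum_{0\le i<l\le n}(c_i+c_l)x_ix_l.$$
By (2.1), $P_j=P(c,x^{(j)};\cdot)$, where
$$P(c,x;z)=\frac1{L(c,x)}\sum_{i=0}^nc_i\prod_{l\ne i}(z-x_l).\tag{4.1}$$
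The sum and the product of the roots of $P$ are
$$\frac{Q(c,x)}{L(c,x)}\qquad\text{and}\qquad-x_1\cdots x_n\frac{L(c,1/x)}{L(c,x)}.\tag{4.2}$$
Evaluating (4.1) at $z=x_i$ and at $z=1$ gives
$$c_i=\frac{P(c,x;x_i)}{P(c,x;1)}\cdot\frac{\prod_{l\ne0}(1-x_l)}{\prod_{l\ne i}(x_i-x_l)}.\tag{4.3}$$

**Lemma 5.** *Let the sampling times be independent, and let $U\subseteq\Theta_r$ be a small ball on which the poles are simple and nonzero and $b(0)\ne0$. Regard $c,\lambda,x^{(j)}$ as functions on $U$. Then $\operatorname{trdeg}(\mathbb C(c,\lambda)/\mathbb C)=2n-r$, the functions $c_1,\dots,c_{n-1}$ are algebraically independent over $\mathbb C$, and the $kn$ functions $x_i^{(j)}$, $i\ge1$, are algebraically independent over $\mathbb C(c,\lambda)$.*

*Proof.* The poles and the coefficients of $b$ are coordinates on $U$, and they generate the field $\mathbb C(c,\lambda)$. This gives the first claim.

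Locally, the pairs $(c,\lambda)$ that occur are the solutions of
$$\sum_{i=1}^nc_i\lambda_i^l=0,\qquad1\le l<r.\tag{4.4}$$
The Jacobian $(lc_i\lambda_i^{l-1})$ with respect to $\lambda$ has rank $r-1$ by Vandermonde's formula. So every nearby $c$ with $c_0=1$ and $\sum c_i=0$ occurs, which gives the second claim.

The third claim holds because the $h_j$ are linearly independent over $\mathbb Q$, and exponentials of distinct linear forms are linearly independent over the rational functions. ∎

For $r=n$, much more is known about the map to the residues $c$, see [5]. The next lemma shows that fixing $c$ and $P$ leaves a curve of possible $x$, on which no nontrivial monomial is constant.

**Lemma 6.** *Let $c_1,\dots,c_{n-1},x_1,\dots,x_n$ be algebraically independent over $\mathbb C$, and let $0\ne w\in\mathbb Z^n$. Then $x$ is algebraic over the field generated over $\mathbb C$ by $c$, the coefficients of $P(c,x;\cdot)$, and $x^w$.*

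*Proof.* It suffices to show that the rational self-map $(c,x)\mapsto(c,P,x^w)$ of $\mathbb C^{2n-1}$ has nonzero Jacobian somewhere. By symmetry we may assume $w_n\ne0$. For $c=(1,0,\dots,0,-1)$, formula (4.1) gives $P=\prod_{l=1}^{n-1}(z-x_l)$. The Jacobian is therefore nonzero at this $c$ whenever $x_0,\dots,x_n$ are distinct and nonzero. ∎

**Lemma 7.** *Let $F\subseteq\mathbb C$ be a field, let $\tau\in\mathbb C$ be transcendental over $F$, and let $W$ be a finite-dimensional $F$-subspace of a complex vector space. Then*
$$\dim_F\big((W+\tau W)/W\big)\ge\dim_{\mathbb C}\operatorname{span}_{\mathbb C}W.$$

*Proof.* Choose a basis $w_1,\dots,w_m$ of $W$ whose first $m'$ members span $\{w\in W:\tau w\in W\}$. The left side equals $m-m'$. The $m'$ relations $\tau w_i=\sum_lT_{il}w_l$ with $T_{il}\in F$ are independent over $\mathbb C$, since $\tau$ is not an eigenvalue of a matrix over $F$. So the right side is at most $m-m'$. ∎

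We use the following case of the Ax–Schanuel theorem.

**Theorem 8** (Ax [2, Thm. 3]). *Let $g_1,\dots,g_m$ be holomorphic functions on a connected open subset of $\mathbb C^N$ that are linearly independent over $\mathbb Q$ modulo constants. Let $\varrho$ be the generic rank of their Jacobian. Then*
$$\operatorname{trdeg}\big(\mathbb C(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})/\mathbb C\big)\ge m+\varrho.$$

### 4.2. Absence of local symmetries

**Proposition 9.** *Let the sampling times be independent, and let $k(n-1)>2n-r$. Let $U\subseteq\Theta_r$ be open and connected, and let $\varphi:U\to\Theta_r$ be locally biholomorphic with $Z\circ\varphi=Z$. Then $\varphi$ is the identity.*

*Proof.* The assumption gives $k\ge2$, and $k\ge3$ if $r=1$. Shrink $U$ so that Lemma 5 applies to $U$ and to $\varphi(U)$. Let $\tilde c,\mu,y^{(j)}$ be the compositions of $c,\lambda,x^{(j)}$ with $\varphi$. Then
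$$P_j=P(c,x^{(j)};\cdot)=P(\tilde c,y^{(j)};\cdot),\qquad j=1,\dots,k.\tag{4.5}$$
Define fields of meromorphic functions on $U$ by
$$K_0=\mathbb C(c,\lambda,x^{(1)},\dots,x^{(k)}),\qquad K_j=K_{j-1}(y^{(j)}),\qquad K=K_k(\mu).$$
The coefficients of all $P_j$ lie in $K_0$, so $\tilde c$ lies in $K_1$ by (4.3).

In the space of holomorphic functions modulo constants, let $V_0$ be the $\mathbb Q$-span of all $h_j\lambda_i$, and let $V_j=V_{j-1}+\sum_i\mathbb Qh_j\mu_i$. Put
$$e_j=\dim_{\mathbb Q}V_j/V_{j-1},\qquad t_j=\operatorname{trdeg}(K_j/K_{j-1}),\qquad t=\operatorname{trdeg}(K/K_k).$$
A rational relation among the $h_j\mu_i$ modulo $V_{j-1}$ makes a monomial in $y^{(j)}$ algebraic over $K_{j-1}$. Hence $t_j\le e_j$. Finally, let $d$ be the dimension of the complex span of the $\mu_i$ modulo constants and the $\lambda_i$.

**Step 1:** *We show that*
$$\sum_{j=1}^k(e_j-t_j)\le t.\tag{4.6}$$
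This comparison of linear and algebraic dimensions is the usual way of applying Ax's theorem, cf. [7]. Choose a basis of $V_k$ among the $h_j\lambda_i$ and $h_j\mu_i$, and let $\varrho$ be the rank of its Jacobian. Complete its differentials to a spanning set by $2n-r-\varrho$ of the coordinates used in Lemma 5. These coordinates lie in $K$. They are algebraically independent over the field in Theorem 8, because the differentials of all elements of that field lie in the original span. Hence
$$\operatorname{trdeg}(K/\mathbb C)\ge kn+\sum_je_j+2n-r.$$
By Lemma 5, the left side equals $2n-r+kn+\sum_jt_j+t$. This proves (4.6).

**Step 2:** *We show that $d=0$.* Clearly $t\le d$. Lemma 5 for $\varphi(U)$ gives
$$t\le\operatorname{trdeg}\big(\mathbb C(\tilde c,\mu)/\mathbb C(\tilde c)\big)=n-r+1.$$
If $r\ge2$ and $d\ge1$, then even $t<d$. To see this, renumber the $\mu_i$ and write $\mu=\mu^0+\sum_{l=1}^d\mu_lv^l$, where $\mu^0$ is affine in $\lambda$ and $0\ne v^l\in\mathbb C^n$. By (4.4), $\sum_i\tilde c_i\mu_i=0$. This is an affine equation for $\mu_1,\dots,\mu_d$ over $K_k$. The coefficient of $\mu_1$ is $\sum_i\tilde c_iv_i^1$, which is nonzero because $(\tilde c_1,\dots,\tilde c_n)$ fills an open part of the affine hyperplane $\sum_{i\ge1}\tilde c_i=-1$.

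Now let $j\ge2$. Work modulo constants and the complex span of the $\lambda_i$. Apply Lemma 7 with $F=\mathbb Q(h_2/h_1,\dots,h_{j-1}/h_1)$, $\tau=h_j/h_1$ and $W=\sum_iFh_1\mu_i$. Since $W$ contains the image of $V_{j-1}$, we obtain $e_j\ge d$.

The field $K_{j-1}$ contains $\tilde c$ and the coefficients of $P_j$. So Lemma 6 gives
$$t_j\le1,\qquad\text{and}\qquad t_j=0\ \text{ if }\ e_j<n.\tag{4.7}$$
Therefore $e_j-t_j\ge\min\{n-1,d\}$, and (4.6) yields
$$(k-1)\min\{n-1,d\}\le t.$$
By assumption $(k-1)(n-1)>n-r+1\ge t$, so $(k-1)d\le t$. Suppose $d\ge1$. For $r=1$ this contradicts $k\ge3$ and $t\le d$. For $r\ge2$ it contradicts $t<d$. Hence $d=t=0$.

By (4.6), $e_j=t_j$ for all $j$. By (4.7), $e_j=0$ for $j\ge2$.

**Step 3:** *We show that $e_1=0$.* Suppose that $m=e_1\ge1$. Let $\Gamma$ be the group of those elements of an algebraic closure $\bar K_0$ that have a positive power in the group generated by $\mathbb C^*$, all $x_i^{(j)}$, and the roots of $P_2$.

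Since $V_2=V_1$, the classes of the $h_1\mu_i$ and $h_2\mu_i$ generate a lattice of rank $m$ in $V_1/V_0$. Let $\tau_1,\dots,\tau_m$ be the exponentials of representatives of a basis. They are algebraically independent over $K_0$, because $t_1=m$. Each $y_i^{(1)}$ and $y_i^{(2)}$ has the form $\gamma\tau^w$ with $\gamma\in\Gamma$ and $w\in\mathbb Z^m$. Fix $i$ such that $w\ne0$ for $y_i^{(1)}$.

Equate the two expressions (4.3) for $\tilde c_i$ obtained from $j=1$ and $j=2$. In the factorial ring $\bar K_0[\tau^{\pm1}]$, the element $P_1(y_i^{(1)})$ then divides a nonzero product of $P_2(y_i^{(2)})$ and differences $y_l^{(j)}-y_{l'}^{(j)}$ with $j\in\{1,2\}$. Up to a unit, every irreducible factor of this product has the form $\tau^{w_0}-\eta$, with $w_0$ primitive and $\eta\in\Gamma$. For each root $\zeta$ of $P_1$, the non-unit $y_i^{(1)}-\zeta$ must have such a factor. This forces $\zeta\in\Gamma$.

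Write $x=x^{(1)}$. By the product formula in (4.2), $L(c,1/x)/L(c,x)\in\Gamma$. So a positive power of this quotient is a monomial in $x$ times an element algebraic over $\mathbb C(c,x^{(2)},\dots,x^{(k)})$. The tuple $x$ is algebraically independent over that field. Hence the Newton polytopes of $L(c,x)$ and $L(c,1/x)$ are translates of each other. They are an $n$-simplex and its negative, so this is impossible for $n\ge2$.

**Step 4:** *Conclusion.* Now $h_1\mu_i$ and $h_2\mu_i$ lie in $V_0$. Thus $\mu=M\lambda+\text{const}$, where the entries of $M$ lie in
$$h_1^{-1}\sum_j\mathbb Qh_j\ \cap\ h_2^{-1}\sum_j\mathbb Qh_j=\mathbb Q.$$
The matrix $M$ is invertible, since $\varphi$ is locally biholomorphic. By (4.3), $\tilde c$ is algebraic over both $\mathbb C(c,x^{(1)})$ and $\mathbb C(c,x^{(2)})$. By Lemma 5, it therefore lies in the algebraic closure $F$ of $\mathbb C(c)$.

Fix $j\in\{1,2\}$ and drop the superscript. Then $y_i=\kappa_ix^{M_i}$, where $\kappa_i\in\mathbb C^*$ and $M_i$ is the $i$th row of $M$. Let $q$ be a common denominator of the entries of $M$. By (4.2) and (4.5),
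$$Q(c,x)/L(c,x)=Q(\tilde c,y)/L(\tilde c,y).$$
Both fractions are in lowest terms in $F[x^{\pm1/q}]$. Indeed, the linear form $L$ in $x_0,\dots,x_n$ has only nonzero coefficients, so it cannot divide the nonzero quadratic form $Q$, which contains no squares. Coprimality is preserved under the finite coverings of tori $x^{1/q}\mapsto x$ and $x^{1/q}\mapsto y$. Hence there is a unit $\omega$ with
$$L(\tilde c,y)=\omega L(c,x),\qquad Q(\tilde c,y)=\omega Q(c,x).$$

Comparing exponents in the first equation gives a permutation $\pi$ of $\{0,\dots,n\}$ such that $y_i=\kappa_ix_{\pi(i)}/x_{\pi(0)}$ and $\omega x_{\pi(0)}\in F$. The second equation then shows that $x_{\pi(0)}Q(c,x)$ has degree at most two in $x_1,\dots,x_n$. Since $c_1+c_2\ne0$, we get $\pi(0)=0$.

After renumbering the $\mu_i$, we have $M=I$, and the constant term of $L$ gives $\omega=1$. The coefficients of $x_i$ give $\tilde c_i\kappa_i=c_i$ and $(1+\tilde c_i)\kappa_i=1+c_i$. Thus $\kappa_i=1$ and $\tilde c=c$. This holds for $j=1$ and $j=2$, so
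$$\mu_i-\lambda_i\in\frac{2\pi\mathrm i}{h_1}\mathbb Z\cap\frac{2\pi\mathrm i}{h_2}\mathbb Z=\{0\}.$$
Hence $\varphi$ is the identity. ∎

### 4.3. The exact number of sampling times

For $n\ge2$ put
$$k^*=\Big\lfloor\frac{2n-r}{n-1}\Big\rfloor+1=\begin{cases}2,&r\ge3,\\3,&r=2,\ \text{ or }\ r=1\text{ and }n\ge3,\\4,&r=1\text{ and }n=2.\end{cases}$$

**Theorem 10.** *Let $n\ge2$, $1\le r\le n$ and $h_1,\dots,h_k>0$.*

*(i) Let $k\ge k^*$ and let the sampling times be independent. Then almost every plant $G$ of order $n$ and relative degree $r$ is the only plant of order at most $n$ and relative degree at least $r$ with the sampled zero dynamics $\mathcal Z_{h_1}(G),\dots,\mathcal Z_{h_k}(G)$.*

*(ii) Let $k<k^*$, with arbitrary sampling times. Then there is a nonempty open set of plants of order $n$ and relative degree $r$, each of which shares its $k$ sampled zero dynamics with another plant of that order and relative degree.*

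*Proof.* **Step 1:** *We show (i).* The map $Z$ is an immersion on a dense open subset of $\Theta_r$. Otherwise the rank theorem would give local coordinates, one of which does not affect $Z$. A small translation in that coordinate would contradict Proposition 9.

For $r\le r'\le n$, consider
$$\{(\theta,\tilde\theta)\in\Theta_r\times\Theta_{r'}:\ Z(\theta)=Z(\tilde\theta),\ \theta\ne\tilde\theta\}.$$
This locally analytic set is a countable union of complex manifolds on which the projection to $\theta$ has constant rank. Suppose that one of these ranks is $2n-r$. Then there is a local holomorphic map $\varphi:U\to\Theta_{r'}$ without fixed points such that $Z\circ\varphi=Z$. It is an immersion wherever $Z$ is. Hence $r'=r$ and $\varphi$ is biholomorphic near some point, contradicting Proposition 9.

So the projection of this set is a countable union of complex submanifolds of positive codimension. Each of them meets $\mathbb R^{2n-r}$ in a null set. Let $G\in\Theta_r$ be a real plant outside these null sets. Any competitor has sampled zero dynamics of dimension $n-1$. By Lemma 1 it has order $n$ and lies in some $\Theta_{r'}$, so it equals $G$.

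**Step 2:** *Reduction of (ii).* We may assume that $k=k^*-1$ and that the sampling times are distinct. If $Z$ has rank less than $2n-r$ on an open set of real plants, the rank theorem proves the claim. This covers the case $k(n-1)<2n-r$. The remaining cases are $(n,r,k)=(2,1,3)$ and $r=k=2$, and in both $k(n-1)=2n-r$.

By Dirichlet's approximation theorem, there are real numbers $\omega_m\to\infty$ with $e^{\mathrm i\omega_mh_j}\to1$ for all $j$. We will construct real plants $G_m(\theta)\in\Theta_r$, for $\theta$ in a ball of $\mathbb R^{2n-r}$, with two properties:

- a pole of $G_m(\theta)$ tends to infinity uniformly as $m\to\infty$;
- $Z\circ G_m$ converges in $C^1$ to a map $Z_\infty$ with nonzero Jacobian.

By the inverse function theorem, the images of $Z\circ G_m$ then contain a fixed nonempty open set $O$ for all large $m$. Every real plant in $Z^{-1}(O)$ shares its sampled zero dynamics with infinitely many others, which proves (ii). We specify $G_m$ by its step response, up to a factor.

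**Step 3:** *The case $(n,r,k)=(2,1,3)$.* The functions $1-e^{\alpha t}\cos\beta t+\eta e^{\alpha t}\sin\beta t$ parametrize an open set of plants. By Step 2 we may assume that $Z$ has nonzero Jacobian at a point with $\eta\ne0$. Near this point, define $G_m$ by replacing $\beta$ with $\beta+\omega_m$. The relative degree is one for large $m$, and (4.1) gives $Z_\infty=Z$.

**Step 4:** *The case $r=k=2$.* Let $\theta=(\alpha,\beta,\lambda_3,\dots,\lambda_n,c_3,\dots,c_n)$ and $\gamma=1+\sum_{i\ge3}c_i$. Put
$$f_m(t)=1-\gamma e^{\alpha t}\cos(\beta+\omega_m)t+\eta_me^{\alpha t}\sin(\beta+\omega_m)t+\sum_{i\ge3}c_ie^{\lambda_it},$$
where $\eta_m=(\gamma\alpha-\sum_{i\ge3}c_i\lambda_i)/(\beta+\omega_m)$. Then $f_m(0)=f_m'(0)=0$, and $f_m''(0)\ne0$ for large $m$ if $\gamma\ne0$. Near a generic $\theta$ this defines plants in $\Theta_2$. The limit $Z_\infty$ is given by (4.1) for
$$f_\infty(t)=1-\gamma e^{\alpha t}\cos\beta t+\sum_{i\ge3}c_ie^{\lambda_it}.$$

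It remains to show that the Jacobian of $Z_\infty$ does not vanish identically. We compute it at $c_3=\dots=c_n=0$, using the roots of $P_1,P_2$ as coordinates. Put $\lambda_{1,2}=\alpha\pm\mathrm i\beta$. The roots of $P_j$ are $x_3^{(j)},\dots,x_n^{(j)}$ and the number $\zeta_j$ given by
$$\frac2{1-\zeta_j}=\frac1{1-x_1^{(j)}}+\frac1{1-x_2^{(j)}}.$$
For $i\ge3$, the number $x_i^{(j)}$ remains a root as long as $c_i=0$. So the Jacobian is block triangular with $2\times2$ blocks.

Up to nonzero factors, the block for $(\alpha,\beta)$ has determinant $\det\big(\sinh^{-2}(\lambda_lh_j/2)\big)_{j,l=1,2}$. This is not identically zero, because $h_1\ne h_2$. By implicit differentiation, the block for $(\lambda_i,c_i)$ has the rows
$$h_jx_i^{(j)}\,\big(1,\ -1/\Phi_{f_\infty}(\lambda_i,h_j)\big),\qquad j=1,2.$$
For $\alpha\ne0$, the poles of $\Phi_{f_\infty}(\cdot,h_j)$ on the imaginary axis form the set $(2\pi\mathrm i/h_j)\mathbb Z$. The two functions therefore differ, and the block is invertible for generic $\lambda_i$. ∎

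Theorem 10 excludes a null set of plants and uses a lower bound on the relative degree. More sampling times remove both restrictions. We combine Theorem 4 with the dimension count of Sontag [9].

**Corollary 11.** *Let $n\ge1$. For almost every $(h_1,\dots,h_{4n-1})$, any two plants of order at most $n$ with the same sampled zero dynamics at these times are equal or belong to the same exceptional family. In particular, they have the same relative degree and the same zeros.*

*Proof.* Fix the orders and relative degrees of the two plants. The pairs $(G,\tilde G)$ then form a manifold of dimension at most $4n-2$. Let $\Delta(G,\tilde G,h)$ be the product of $f(h)g(h)$, the two observability determinants in observer canonical form, and the sum of the squared coefficients of $g(h)N_h-f(h)\tilde N_h$. This function is real analytic, and it vanishes whenever $\mathcal Z_h(G)=\mathcal Z_h(\tilde G)$.

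If $\Delta$ vanishes for all $h$, Theorem 4 gives the conclusion. The other pairs form an open set. Over it, the solutions of $\Delta(G,\tilde G,h_j)=0$ for $j=1,\dots,4n-1$ form an analytic set with countable fibres. This set is a countable union of manifolds of dimension at most $4n-2$, so its projection to $\mathbb R^{4n-1}$ is a null set. ∎

## 5. Application to data with zero output

Sampled zero dynamics can be read off from short trajectories that do not identify the discretization.

**Corollary 12.** *Let $n$, $r$ and the sampling times be as in Theorem 10(i), and let $G$ lie outside the null set excluded there. For each $j$, let $(u_j,0)$ be a trajectory of length $2n-1$ of the discretization of $G$ at $h_j$, such that*
$$\operatorname{rk}\big(u_j(i+l)\big)_{0\le i\le n-1,\ 0\le l\le n-2}=n-1.$$
*Consider the plants of order at most $n$ and relative degree at least $r$ whose $k$ discretizations have nonzero transfer functions. Then $G$ is the only such plant that explains the data.*

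*Proof.* Let $\tilde G$ be such a plant. Describe its discretization at $h_j$ by $D'(\sigma)y=N'(\sigma)u$, as in Lemma 1. Then $N'\ne0$ and $\deg N'<\deg D'\le n$. Since the output is zero, the coefficient vectors of $N'$ and $N_{h_j}$ both lie in the left kernel of the Hankel matrix. This kernel is one-dimensional, so $\mathcal Z_{h_j}(\tilde G)=\mathcal Z_{h_j}(G)$. Theorem 10 gives $\tilde G=G$. ∎

**Remark 1.** Such data exist: take the solution of $N_{h_j}(\sigma)u=0$ whose $n-1$ initial values are $0,\dots,0,1$. Within the stated class, they decide the stability of the continuous-time zero dynamics and of the plant itself. The gain and its sign remain undetermined.

Viewed in discrete time, each data set leaves the denominator of its discretization entirely free. Each has $2n-1$ samples, whereas the persistency of excitation used in [8, Sec. 5] requires at least $4n+1$ samples for a discretization of order $n$.

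## 6. Conclusion

For strictly proper single-input single-output plants, we have classified all pairs whose sampled zero dynamics agree on a bounded infinite set of sampling times. We have also found the exact number of sampling times whose zero dynamics determine almost every plant of given order $n\ge2$ and given relative degree, up to gain.

These are uniqueness results for exact data, and they provide neither an algorithm nor error bounds. We do not know whether the lower bound on the relative degree in Theorem 10(i) can be dropped when three sampling times are used and $n\geq3$. Other open points are the best number in Corollary 11 and the extension to multivariable plants.
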